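\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Quantum Reading without a Threshold Energy: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bit stored in one of two reflectivities can be read better with two-mode
squeezed light than with any classical light of the same mean signal energy.
Pirandola proved this above a threshold energy, by means of the quantum
Chernoff bound for Gaussian states. We give a short proof based on the binomial
series, the eigenvalues of a $2\times2$ matrix and the triangle inequality. In
the same model (pure loss, equiprobable bits, lossless idlers and optimal
detection) this proof also removes the threshold. For any two distinct
reflectivities and any positive energy, the advantage appears once the energy
is spread over sufficiently many modes.
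\end{abstract}

\maketitle

Entangled light can reveal more about an object than laser light carrying the
same number of photons~\cite{RMP}. A basic example is quantum
reading~\cite{Pirandola}, where the object is a memory cell and the unknown is
its reflectivity. The main result of Ref.~\cite{Pirandola} is the ``threshold
energy'' theorem: above a certain signal energy, a source with
Einstein-Podolsky-Rosen (EPR) correlations makes fewer errors than all
classical sources. Its proof rests on the quantum Chernoff
inequality~\cite{QCB}, which is evaluated through the symplectic decomposition
of Gaussian states~\cite{PL} and then taken to the limit of many modes.
Nair~\cite{Nair} later obtained the bounds for the EPR source in the Fock
basis. He showed that the output states split into orthogonal sectors, labelled
by the numbers of lost photons, and he wrote both the Chernoff-type bounds and
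the exact error probability as series over these sectors (see also
Ref.~\cite{NairYen}). The advantage has since been studied with explicit
receivers~\cite{ZP} and observed in the laboratory~\cite{Ortolano}.

In this Letter, we prove the theorem with no Chernoff inequality and no
Gaussian-state formalism. We take the sectors from Ref.~\cite{Nair}, but we do
not evaluate any series over them. Instead we make two observations. First, in
the limit of many modes, \emph{each sector by itself} contains two pure states
which are at least as distinguishable as the outputs of the best classical
source. Second, the label of the sector is an additional clue about the bit.
The triangle inequality in the plane adds the two contributions, and any
nonzero clue is enough to win. This is why the argument is short, and also why
it works at every positive energy. To our knowledge, the latter fact has not
been proven before.

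Let us recall the pure-loss model of Ref.~\cite{Pirandola}. A uniformly random
bit $u\in\{0,1\}$ selects a reflectivity $r_u\in[0,1]$. A transmitter $T$
prepares $M$ signal modes, with $N$ mean photons in total, and any number of
idler modes. We call $M$ the bandwidth and $N$ the energy. Each signal mode goes
through the attenuator $\mathcal{E}(r_u)$, i.e., a beam splitter with vacuum at
its other input, while the idlers are left untouched. If $\sigma_u$ is the
resulting state, the best measurement errs with probability~\cite{Helstrom}
\begin{equation}
P_{err}(T)=\frac{1-D}{2}~,\qquad D:=\frac12\Vert\sigma_0-\sigma_1\Vert_1~.
\label{Hel}
\end{equation}
A transmitter is classical when its state is a mixture of coherent states.
Throughout we set
\begin{equation}
x:=\sqrt{r_1}-\sqrt{r_0}~.
\end{equation}
The benchmark is the following known result, whose brief proof is included in
the Appendix.

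\begin{theorem}[classical discrimination bound~\cite{Pirandola}]\label{ThC}
Every classical transmitter $T_c$ with energy $N$ has
\begin{equation}
P_{err}(T_c)\geq\mathcal{C}:=\frac{1-\sqrt{1-e^{-Nx^2}}}{2}~.
\label{Cbound}
\end{equation}
\end{theorem}

\noindent The competitor is the EPR transmitter $T_{M,N}$. It consists of $M$
signal-idler pairs, each in the two-mode squeezed vacuum state
\begin{equation}
|\xi\rangle=\sqrt{1-\lambda}\sum_{n=0}^{\infty}\lambda^{n/2}
|n\rangle_s|n\rangle_i~,\qquad\lambda:=\frac{N}{M+N}~,
\label{TMSV}
\end{equation}
so that a signal mode carries $N/M$ mean photons. Let
$\mathbf{k}=(k_1,\dots,k_M)$ list the numbers of photons lost by the signal
modes. Its distribution is a product of thermal ones (with $0^0=1$),
\begin{equation}
p_u(\mathbf{k})=\prod_{m=1}^{M}\frac{n_u^{k_m}}{(1+n_u)^{k_m+1}}~,\qquad
n_u:=\frac{N(1-r_u)}{M}~.
\label{pk}
\end{equation}
We measure what $\mathbf{k}$ says about the bit by
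\begin{equation}
\delta:=\frac12\sum_{\mathbf{k}}|p_0(\mathbf{k})-p_1(\mathbf{k})|~.
\end{equation}
Our main tool is a bound of the same shape as Eq.~(\ref{Cbound}), proven in the
Appendix.

\begin{theorem}[EPR discrimination bound]\label{ThQ}
For all $r_0,r_1\in[0,1]$, $N>0$ and $M\geq1$,
\begin{equation}
P_{err}(T_{M,N})\leq\frac{1-\sqrt{1-z(1-\delta^2)}}{2}~,
\label{Qbound}
\end{equation}
where $z:=e^{-M\lambda x^2}$.
\end{theorem}

\noindent The two bounds can now be compared at sight. As $M$ grows, $z$ tends
to the classical value $e^{-Nx^2}$, while the factor $1-\delta^2$ stays away
from $1$ if $r_0\neq r_1$. This gives our result (details are in the Appendix).

\begin{theorem}[zero threshold]\label{ThM}
Let $r_0\neq r_1$ and $N>0$. Then $P_{err}(T_{M,N})<\mathcal{C}$ for all
sufficiently large $M$. Hence these EPR transmitters outperform every classical
transmitter with energy $N$.
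\end{theorem}

\noindent The threshold energy theorem (Theorem~2 of Ref.~\cite{Pirandola})
asserts the same inequality for at least one $M$, under the further hypothesis
\begin{equation}
N>N_{th}:=\frac{2\ln2}{2-r_0-r_1-2\sqrt{(1-r_0)(1-r_1)}}~.
\end{equation}
It is therefore contained in Theorem~\ref{ThM}. So is the ``ideal memory''
theorem (Theorem~3 of Ref.~\cite{Pirandola}), which is the case $r_0<r_1=1$,
$N\geq1/2$, and which was originally given a separate proof.

\textit{Explicit bandwidth}.~The conclusion of Theorem~\ref{ThM} holds whenever
\begin{equation}
M\geq N+\frac{e^{2N}}{(\sqrt{r_0}+\sqrt{r_1})^2}
\label{Mbar}
\end{equation}
(see Appendix). This sufficient condition is crude at large $N$, but it is
useful for faint signals. For example, if $0<N\leq1/3$ and the two
reflectivities are distinct and at least $3/4$, a single squeezed pair already
beats all classical transmitters.

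\textit{Conclusion}.~In the pure-loss model, the advantage of quantum reading
has a simple origin. A broadband EPR transmitter offers the distinguishability
of a coherent state, and its idlers also keep a record of the lost photons. The
threshold $N_{th}$ came from the estimates used to detect this advantage. Our
statements assume optimal detection, and we make no claim about thermal noise
or specific receivers.

\bigskip
\begin{center}
{\LARGE Appendix}
\end{center}

Sec.~\ref{SecI} collects two standard formulas, and Sec.~\ref{SecC} treats
classical transmitters. The proof of our result occupies Secs.~\ref{SecQ}
and~\ref{SecM}. The complements in Sec.~\ref{SecX} are not needed for any of
the three theorems.

\section{Introductory notions\label{SecI}}

Put $a_u:=\sqrt{r_u}$ and $b_u:=\sqrt{1-r_u}$. The attenuator
$\mathcal{E}(r_u)$ is the isometry
\begin{equation}
|n\rangle_s\rightarrow\sum_{k=0}^{n}\binom{n}{k}^{1/2}a_u^{n-k}b_u^{k}\,
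|n-k\rangle_s|k\rangle_e~,
\label{BS}
\end{equation}
followed by the trace over the environment $e$. It maps a coherent state
$|\alpha\rangle$ to $|a_u\alpha\rangle$.

For two vectors $\psi$ and $\phi$ with squared norms $p$ and $q$, we have
\begin{equation}
\big\Vert\,|\psi\rangle\langle\psi|-|\phi\rangle\langle\phi|\,\big\Vert_1
=\sqrt{(p+q)^2-4|\langle\psi|\phi\rangle|^2}~.
\label{pure}
\end{equation}
Indeed, this operator acts in two dimensions, where its eigenvalues have sum
$p-q$ and product $|\langle\psi|\phi\rangle|^2-pq\leq0$. The trace norm is thus
their difference.

\section{Classical discrimination bound\label{SecC}}

This is the argument of Ref.~\cite{Pirandola}, specialized to pure loss.

\medskip
\textbf{Proof of Theorem~\ref{ThC}.}~~The input is an average, denoted by
$\mathbb{E}$, of signal-idler coherent states
$|\boldsymbol{\alpha}\rangle|\boldsymbol{\beta}\rangle$ with
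$\mathbb{E}|\boldsymbol{\alpha}|^2=N$. For each of them, the two outputs
$|a_u\boldsymbol{\alpha}\rangle|\boldsymbol{\beta}\rangle$ have squared overlap
$e^{-x^2|\boldsymbol{\alpha}|^2}$. Convexity of the trace norm,
Eq.~(\ref{pure}) and Jensen's inequality for the concave function
$t\mapsto\sqrt{1-e^{-t}}$ give
\begin{equation}
D\leq\mathbb{E}\sqrt{1-e^{-x^2|\boldsymbol{\alpha}|^2}}
\leq\sqrt{1-e^{-Nx^2}}~.\quad\blacksquare
\end{equation}

\section{Quantum transmitter\label{SecQ}}

The sector decomposition used below, and the use of Eq.~(\ref{pure}) in each
sector, are due to Nair~\cite[Sec.~III]{Nair}. We derive what we need. The
steps which replace the Chernoff bound are Eqs.~(\ref{uniform})
and~(\ref{triangle}).

\medskip
\textbf{Proof of Theorem~\ref{ThQ}.}~~By Eqs.~(\ref{TMSV}) and~(\ref{BS}), the
output of one pair is
$\theta_u=\sum_{k\geq0}|\psi_{u,k}\rangle\langle\psi_{u,k}|$, where
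\begin{equation}
|\psi_{u,k}\rangle=\sqrt{1-\lambda}\sum_{j\geq0}\binom{j+k}{k}^{1/2}
\lambda^{\frac{j+k}{2}}a_u^{j}b_u^{k}\,|j\rangle_s|j+k\rangle_i~.
\end{equation}
For both values of $u$, this vector lies in the sector where the idler has $k$
more photons than the signal. The binomial series
$\sum_j\binom{j+k}{k}t^j=(1-t)^{-k-1}$ gives, for $u,v\in\{0,1\}$,
\begin{equation}
\langle\psi_{u,k}|\psi_{v,k}\rangle
=\frac{(1-\lambda)(\lambda b_ub_v)^k}{(1-\lambda a_ua_v)^{k+1}}~.
\label{Gram}
\end{equation}
For $u=v$ this equals $n_u^k/(1+n_u)^{k+1}$, as in Eq.~(\ref{pk}). It also
shows that
\begin{equation}
|\langle\psi_{0,k}|\psi_{1,k}\rangle|^2
=f^{k+1}\Vert\psi_{0,k}\Vert^2\Vert\psi_{1,k}\Vert^2~,
\end{equation}
where
\begin{equation}
f:=\frac{(1-\lambda r_0)(1-\lambda r_1)}{(1-\lambda a_0a_1)^2}
=1-\frac{\lambda x^2}{(1-\lambda a_0a_1)^2}~.
\end{equation}
Clearly $0<f\leq1-\lambda x^2$, so that $f^{k+1}\leq e^{-\lambda x^2}$ for every
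$k$.

Now take $M$ pairs. The state $\sigma_u=\theta_u^{\otimes M}$ is the direct sum,
over the mutually orthogonal sectors $\mathbf{k}$, of the operators
$|\Psi_{u,\mathbf{k}}\rangle\langle\Psi_{u,\mathbf{k}}|$ with
$\Psi_{u,\mathbf{k}}:=\bigotimes_m\psi_{u,k_m}$. These vectors have squared
norms $p_u=p_u(\mathbf{k})$ and, in every sector,
\begin{equation}
|\langle\Psi_{0,\mathbf{k}}|\Psi_{1,\mathbf{k}}\rangle|^2\leq z\,p_0p_1~.
\label{uniform}
\end{equation}
Applying Eq.~(\ref{pure}) to each sector, we get
\begin{align}
D&\geq\frac12\sum_{\mathbf{k}}\sqrt{(p_0+p_1)^2-4z\,p_0p_1}\nonumber\\
&=\frac12\sum_{\mathbf{k}}\sqrt{(1-z)(p_0+p_1)^2+z(p_0-p_1)^2}\nonumber\\
&\geq\sqrt{(1-z)+z\delta^2}~.
\label{triangle}
\end{align}
The last step is the triangle inequality for the plane vectors
$\frac12\big(\sqrt{1-z}\,(p_0+p_1),\,\sqrt{z}\,|p_0-p_1|\big)$, whose sum over
$\mathbf{k}$ is $(\sqrt{1-z},\sqrt{z}\,\delta)$. By Eq.~(\ref{Hel}), this is the
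claim.~$\blacksquare$

\section{Quantum-classical comparison\label{SecM}}

\textbf{Proof of Theorem~\ref{ThM}.}~~Let $M\rightarrow\infty$. Then
$M\lambda\rightarrow N$, so that $z\rightarrow e^{-Nx^2}$. The total variation
distance $\delta$ is at least $|p_0(\mathbf{0})-p_1(\mathbf{0})|$, and
\begin{equation}
p_u(\mathbf{0})=\left[1+\frac{N(1-r_u)}{M}\right]^{-M}
\rightarrow e^{-N(1-r_u)}~.
\label{p0}
\end{equation}
The two limits differ, since $N>0$ and $r_0\neq r_1$. Therefore
$z(1-\delta^2)<e^{-Nx^2}$ for all large $M$. For these $M$, the right-hand side
of Eq.~(\ref{Qbound}) is smaller than $\mathcal{C}$.~$\blacksquare$

\section{Complements\label{SecX}}

Here we keep $r_0\neq r_1$ and $N>0$.

\subsection{Explicit bandwidth}

Let us prove that Eq.~(\ref{Mbar}) suffices. On $[0,1]$, the function
$r\mapsto[1+N(1-r)/M]^{-M}$ has derivative at least
$N(1+N/M)^{-M-1}\geq Ne^{-N}M/(M+N)$. Since $|r_1-r_0|=|x|(a_0+a_1)$, this gives
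\begin{equation}
\delta^2\geq\frac{N^2x^2}{M+N}\left[(a_0+a_1)^2e^{-2N}\frac{M^2}{M+N}\right].
\end{equation}
Under Eq.~(\ref{Mbar}) the bracket exceeds $1$, because $M^2/(M+N)>M-N$. Using
$M\lambda=N-N^2/(M+N)$, we conclude that
\begin{equation}
z(1-\delta^2)\leq\exp\left(-Nx^2+\frac{N^2x^2}{M+N}-\delta^2\right)<e^{-Nx^2}~.
\end{equation}
For $N\leq1/3$ and $r_0,r_1\geq3/4$, the right-hand side of Eq.~(\ref{Mbar}) is
at most $(1+e^{2/3})/3<1$, which justifies the example in the Letter.

\subsection{Origin of the threshold}

Theorem~\ref{ThQ} also yields the asymptotic error bound behind the original
proof. By concavity of the square root, Eq.~(\ref{triangle}) implies
$D\geq1-z+z\delta$. Since $1-\delta=\sum_{\mathbf{k}}\min(p_0,p_1)$, we find
\begin{align}
P_{err}(T_{M,N})&\leq\frac{z}{2}\sum_{\mathbf{k}}\sqrt{p_0p_1}\nonumber\\
&=\frac{z}{2}\left[\sqrt{(1+n_0)(1+n_1)}-\sqrt{n_0n_1}\right]^{-M}.
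\end{align}
The bracket is $1+N(b_0-b_1)^2/(2M)+O(M^{-2})$, and
$(b_0-b_1)^2=2\ln2/N_{th}$. Hence
\begin{equation}
\limsup_{M\rightarrow\infty}P_{err}(T_{M,N})
\leq\frac12\,e^{-Nx^2}\,2^{-N/N_{th}}~,
\end{equation}
which is the asymptotic Bhattacharyya bound of Ref.~\cite{Pirandola}. There it
is compared with $e^{-Nx^2}/4\leq\mathcal{C}$. Thus $N_{th}$ is the energy
needed to make up for the factor of $2$ between the two prefactors.

No evaluation of the quantum Chernoff bound
$\mathcal{Q}=\frac12[\inf_{0<t<1}\mathrm{Tr}(\theta_0^t\theta_1^{1-t})]^M$ could
have removed the threshold altogether. All sectors contribute non-negatively to
this trace, and the sector $k=0$ contributes
$f\Vert\psi_{0,0}\Vert^{2t}\Vert\psi_{1,0}\Vert^{2(1-t)}\geq(1-\lambda)^3$.
So $\mathcal{Q}\geq e^{-3N}/2$ for every $M$. For small enough $N$ this exceeds
$\mathcal{C}=[1-|x|\sqrt{N}+o(\sqrt{N})]/2$.

\begin{thebibliography}{99}
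\bibitem{RMP}C. Weedbrook, S. Pirandola, R. Garc\'{\i}a-Patr\'{o}n, N. J. Cerf,
T. C. Ralph, J. H. Shapiro, and S. Lloyd, Rev. Mod. Phys. \textbf{84}, 621
(2012).

\bibitem{Pirandola}S. Pirandola, \textit{Quantum Reading of Digital Memories},
arXiv:0907.3398; see also Phys. Rev. Lett. \textbf{106}, 090504 (2011).

\bibitem{QCB}K. M. R. Audenaert, J. Calsamiglia, R. Mu\~{n}oz-Tapia, E. Bagan,
Ll. Masanes, A. Ac\'{\i}n, and F. Verstraete, Phys. Rev. Lett. \textbf{98},
160501 (2007).

\bibitem{PL}S. Pirandola and S. Lloyd, Phys. Rev. A \textbf{78}, 012331 (2008).

\bibitem{Nair}R. Nair, Phys. Rev. A \textbf{84}, 032312 (2011),
arXiv:1105.4063. The exact series for the error probability is Eq.~(39) there,
and our Eq.~(\ref{Gram}) is the squeezed-vacuum case of Eqs.~(28) and~(31)
there. That paper also notes that a coherent state attains $\mathcal{C}$.

\bibitem{NairYen}R. Nair and B. J. Yen, \textit{Optimal Quantum States for
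Image Sensing in Loss}, arXiv:1107.1190. The idea that idlers give the receiver
access to the pattern of lost photons is developed there.

\bibitem{ZP}Q. Zhuang and S. Pirandola, \textit{Entanglement-enhanced testing
of multiple quantum hypotheses}, arXiv:2007.14554.

\bibitem{Ortolano}G. Ortolano, E. Losero, S. Pirandola, M. Genovese, and I.
Ruo-Berchera, Sci. Adv. \textbf{7}, eabc7796 (2021).

\bibitem{Helstrom}C. W. Helstrom, \textit{Quantum Detection and Estimation
Theory} (Academic Press, New York, 1976).
\end{thebibliography}
\end{document}
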